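\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\allowdisplaybreaks

\begin{document}
\title{Minimax change-points localization for generalized integer-valued autoregressive models of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~~This article determines how accurately the change-points of a generalized integer-valued autoregressive (GINAR) series of length $n$ can be located when the order bound $P$ is anywhere between $1$ and a small multiple of $n/\log n$. The pieces are assumed independent and stationary, with lengths proportional to $n$, coefficient sums bounded away from one, bounded fourth moments, and innovation variances bounded below. Let $\delta$ be the Euclidean size of the change in the mean and the coefficients. In the minimax sense, a change can be located to within $h$ observations if and only if, up to a constant factor,
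$$\delta^2\ \geq\ \frac1h+\sqrt{\frac{\log(1+P/h)}{n}}.$$
One algorithm attains this bound without knowing $\delta$, $h$, the number of changes, or the thinning and innovation laws. It finds the number of changes once $\delta^2\gtrsim\sqrt P/n$, which is also optimal. In contrast, the minimum description length (MDL) criterion with Poisson quasi-likelihood can miss a change with $\delta^2\asymp P\log n/n$. At the largest orders it misses a change of fixed size, although changes of size $n^{-1/4}$ are detectable.

\medskip
{\bf Keywords:} GINAR($p$) model $\cdot$ multiple change-points $\cdot$ growing order $\cdot$ minimax lower bound $\cdot$ minimum description length
\end{minipage}
\end{center}

\section{Introduction}
Autoregressions built from thinning operators are standard models for dependent counts. They go back to the first order model of Al-Osh and Alzaid (1987). Latour (1998) allowed general counting variables, which gives the following process.

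\begin{definition}
A GINAR($p$) process is the stationary solution of
\begin{equation}
X_t=\sum_{k=1}^p\alpha_k\circ_G X_{t-k}+Z_t,\qquad
\alpha_k\circ_G X_{t-k}=\sum_{i=1}^{X_{t-k}}B_{k,t,i}.
\end{equation}
All $B_{k,t,i}$ and $Z_t$ are independent and take nonnegative integer values. They are copies of variables $B_k$ and $Z$ with means $\alpha_k\geq0$ and $\gamma>0$, and $\sum_k\alpha_k<1$. The mean of the process is $\mu=\gamma/(1-\sum_k\alpha_k)$.
\end{definition}

To describe nonstationary counts, Sheng and Wang (2023) joined several such processes into a multiple change-points (MCP) model. We take the pieces to be independent.

\begin{definition}
Let $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$, and let $\{X_{t,j}\}_{t\in\mathbb Z}$, $1\leq j\leq m+1$, be independent GINAR processes of orders at most $P$. The MCP-GINAR process is $X_t=X_{t,j}$ for $\tau_{j-1}<t\leq\tau_j$. The first piece is continued to $t\leq0$ and the last to $t>n$. One observes $X_{1-P},\dots,X_n$. The size $\delta_j$ of the $j$-th change is given by
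\begin{equation}
\delta_j^2=(\mu_{j+1}-\mu_j)^2+\sum_{k=1}^P(\alpha_{k,j+1}-\alpha_{k,j})^2,
\end{equation}
where coefficients beyond the order of a piece are zero.
\end{definition}

Sheng and Wang (2023) estimate this model by the MDL criterion of Davis et al.\ (2006), with the Poisson quasi-likelihood as cost. Using Davis and Yau (2013), they state location errors $O_p(n^\kappa)$ for every $\kappa>0$ under more than four moments, and $o(\sqrt n)$ almost surely under more than eight. Sheng and Wang (2024) reach $O_p(1)$ with a scan method, and Diop and Kengne (2021) study a related penalized contrast. In these results the number of parameters is fixed. The order bound is nevertheless a free choice, and long seasonal or delayed effects require a large one. We ask how far the results extend, for MDL or for any other method, when $P$ grows and the changes shrink.

Several works allow the dimension to grow. For self-exciting Poisson processes with $d$ nonzero coefficients, Wang et al.\ (2020) obtain an error of order $d^2\max(\delta^{-2},\delta^{-4})$ up to logarithms. Mosaferi et al.\ (2025) locate spectral changes through fitted autoregressions. Both methods rely on estimates of the coefficients. For a change in the mean of independent observations, the optimal error is $\delta^{-2}$ in one dimension (Verzelen et al., 2023). In dimension $P$, the Gaussian detection boundary for a dense change away from the ends of the sample is $\delta^2\asymp\sqrt P/n$ (see Enikeeva and Harchaoui, 2019; Liu et al., 2021). The result closest to ours is that of Wang and Shao (2020), whose U-statistic has error $P/(n\delta^4)$ for independent vectors and changes too small to be estimated.

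These results do not answer our question. Here all $P$ coordinates come from one scalar series, whose memory may be much longer than the error to be attained. Moreover, thinning confines the coefficients to a simplex. Such a constraint is known to alter testing rates in Gaussian sequence models (Ingster and Suslina, 2003). We show that it alters the localization rate once $P$ exceeds $\sqrt n$.

The contributions are as follows. They hold under the assumptions of Section 3 and for $P$ at most a small multiple of $n/\log n$. First, we prove a lower bound on the location error of every estimator, and on the size of change needed to estimate $m$. Second, we give an algorithm that matches both bounds up to a constant factor in $\delta$, under four moments. Third, we construct an example in which MDL misses a change whose squared size exceeds the detection boundary by a factor of order $\sqrt P\log n$. To our knowledge, matching localization bounds were not previously known for autoregressions of such orders.

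Section 2 collects properties of the GINAR model. Section 3 states the results, Section 4 describes the algorithm, and Section 5 concludes. The proofs are in the Appendix.

\section{Statistical properties of the GINAR($p$) model}
We use two known representations of a stationary piece.

\begin{remark}\label{r1}
The process counts births in a branching process with immigration (see Hawkes and Oakes, 1974; Kirchner, 2016). At time $u$ there arrive $Z_u$ immigrants, and each individual has a copy of $B_k$ children $k$ steps after its own birth or arrival. Let $N_{u,t}$ count the members of the family founded at time $u$ that appear at time $t$. Then $X_t=\sum_{u\leq t}N_{u,t}$, and the families $(N_{u,u+i})_{i\geq0}$ are i.i.d. If $p\leq P$ and $\sum_k\alpha_k\leq\rho<1$, then
\begin{equation}\label{tail}
\sum_{i\geq g}\E N_{u,u+i}\leq\gamma\rho^{g/P}/(1-\rho),
\end{equation}
because an individual born at time $u+g$ or later belongs to generation $g/P$ or higher.
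\end{remark}

\begin{remark}\label{r2}
The centered process is an AR($p$) process with white noise of variance $\sigma^2=\Var Z+\mu\sum_k\Var B_k$ (Latour, 1998). Hence its autocovariances $\kappa_k$ are nonnegative, and $\sum_{k\in\mathbb Z}\kappa_k=\sigma^2/(1-\sum_k\alpha_k)^2$. The matrix $\Gamma=(\kappa_{k-l})_{1\leq k,l\leq P}$ has eigenvalues at least $\sigma^2/4$, and $\Gamma\bm\alpha=(\kappa_1,\dots,\kappa_P)\T$.
\end{remark}

Put $\bm\kappa=(\mu,\kappa_0,\dots,\kappa_P)$. For two processes, $\Gamma(\bm\alpha-\bm\alpha')=(\kappa_k-\kappa_k')_{k=1}^P-(\Gamma-\Gamma')\bm\alpha'$. Since $\|\bm\alpha'\|_1\leq1$, Young's inequality gives
\begin{equation}\label{yw}
\|\bm\alpha-\bm\alpha'\|\leq4(1+\sqrt2)\sigma^{-2}\|\bm\kappa-\bm\kappa'\|.
\end{equation}

\subsection{Poisson quasi-likelihood and MDL}
For $\bm\theta=(\alpha_1,\dots,\alpha_p,\gamma)$, let $\xi_t(\bm\theta)=\gamma+\sum_{k\leq p}\alpha_kX_{t-k}$. With $n_j=\tau_j-\tau_{j-1}$, the criterion of Sheng and Wang (2023) is
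\begin{align}
{\rm MDL}={}&\log(m\vee1)+(m+1)\log n+\sum_{j=1}^{m+1}\Big(\log p_j+\frac{p_j+1}2\log n_j\Big)\nonumber\\
&-\sum_{j=1}^{m+1}\ \sum_{\tau_{j-1}<t\leq\tau_j}\big[X_t\log\xi_t(\bm\theta_j)-\xi_t(\bm\theta_j)\big].\label{mdl}
\end{align}
We write $m\vee1$ so that $m=0$ is allowed. For fixed $\epsilon>0$ and $\bar\gamma\geq1$, a fit is \emph{admissible} if $n_j\geq\epsilon n$, $1\leq p_j\leq P$, $0<\gamma_j\leq\bar\gamma$, $\alpha_{k,j}\geq0$ and $\sum_k\alpha_{k,j}<1$ for all $j$.

Our examples use Poisson thinning. For $\sum_k\alpha_k\leq1/2$, let $Q_{\bm\alpha}$ be the GINAR law with $B_k\sim\Poi(\alpha_k)$ and $Z\sim\Poi(1-\sum_k\alpha_k)$. Then $\mu=1$ and, given the past,
\begin{equation}\label{pois}
X_t\sim\Poi(1+\zeta_t),\qquad\zeta_t=\sum_k\alpha_k(X_{t-k}-1)\geq-\tfrac12 .
\end{equation}
Under $Q_{\bm0}$ the observations are i.i.d.\ $\Poi(1)$.

\section{Main result}
Theorem \ref{lower} gives the lower bounds, Theorem \ref{upper} shows that they are attained, and Theorem \ref{mdlfail} concerns MDL. Fix $\rho\in[1/2,1)$, $M\geq15$ and $\epsilon\in(0,1/4]$.

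\medskip\noindent\textbf{\emph{Notations:}}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Intervals of time consist of integers.
\item $\mathcal M(\delta)$ is the class of MCP-GINAR models that satisfy the assumptions below and have $\delta_j\geq\delta$ for all $j$. It includes the models with $m=0$. Its subclass with $m=1$ is $\mathcal M_1(\delta)$.
\item For $1\leq h\leq n$, put $\displaystyle\varphi(h)=\frac1h+\sqrt{\frac{\log(1+P/h)}n}$.
\end{itemize}
\noindent\textbf{\emph{Assumptions:}}
\begin{itemize}
\item Each piece has $\sum_k\alpha_k\leq\rho$, $\E Z^4\leq M$, $\E(\sum_kB_k)^4\leq M$ for independent $B_k$, and $\Var Z\geq1/M$.
\item Each segment has length $n_j\geq\epsilon n$.
\end{itemize}
The laws of $B_k$ and $Z$ are unknown, and may depend on the piece and on $n$.

\begin{theorem}\label{lower}
{\rm\bf(Lower Bound)} There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\geq n_0$ and $1\leq P\leq n/\log n$.

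{\rm(i)} If $h\in[1,n/12]$ is an integer and $\delta^2\leq c\varphi(h)$, then every estimator $\hat\tau$ satisfies
$$\sup_{\mathcal M_1(\delta)}\Pr(|\hat\tau-\tau_1|>h)\geq1/3.$$

{\rm(ii)} If $\delta^2\leq c\sqrt P/n$, then every estimator $\hat m$ satisfies $\sup_{\mathcal M(\delta)}\Pr(\hat m\neq m)\geq1/3$.
\end{theorem}

\begin{theorem}\label{upper}
{\rm\bf(Upper Bound)} There is $c_0=c_0(\rho,\epsilon)\in(0,1]$ with the following property. For each $\eta\in(0,1)$ one can choose $C_*$, $n_0$ and the tuning constants of Section 4, depending only on $(\rho,M,\epsilon,\eta)$, so that if $n\geq n_0$, $1\leq P\leq c_0n/\log n$ and $\delta^2\geq C_*\sqrt P/n$, then under every model in $\mathcal M(\delta)$, with probability at least $1-\eta$, the algorithm returns $\hat m=m$ and
$$|\hat\tau_j-\tau_j|\leq h\quad\text{for all $j$ and all $h\in[1,n]$ such that }\delta_j^2\geq C_*\varphi(h).$$
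\end{theorem}

\begin{theorem}\label{mdlfail}
{\rm\bf(Suboptimality of MDL)} There is $c=c(\epsilon,\bar\gamma)>0$ with the following property. Let $1\leq P=P_n\leq n/\log n$ and $\delta^2=cP\log n/n$. Consider the model in $\mathcal M_1(\delta)$ that changes from $Q_{(0,\dots,0,\delta)}$, of order $P$, to $Q_{\bm0}$ at time $\lfloor n/2\rfloor$. With probability tending to one, some admissible fit with $m=0$ has a smaller value of (\ref{mdl}) than every admissible fit with $m\geq1$.
\end{theorem}

\begin{remark}
For detectable changes of size $\delta\lesssim1$, Theorems \ref{lower} and \ref{upper} give the following picture.
\begin{itemize}
\item If $P\leq\sqrt n$, then $\varphi(h)\asymp1/h+\sqrt{P/(nh)}$, and the optimal error has order $\delta^{-2}+P/(n\delta^4)$.
\item If $P\asymp n^a$ with $1/2<a<1$, the error changes abruptly near $\delta=n^{-1/4}$. It exceeds $P$ when $\delta^4$ is a small multiple of $1/n$. It has order $\delta^{-2}=o(\sqrt n)$ when $\delta^4$ is at least a large multiple of $\log n/n$.
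\item The rate $n^{-1/2}$ for $\tau_j/n$ is attainable exactly when $n\delta^4\gtrsim\log(2+P/\sqrt n)$.
\item A change of fixed size is located with bounded error, uniformly in $P\leq c_0n/\log n$. At the top of this range, MDL can miss such a change altogether.
\end{itemize}
In Theorem \ref{mdlfail} the quasi-likelihood is the true likelihood, and the criterion is minimized exactly.
\end{remark}

\section{Tournament Algorithm}
The algorithm never estimates the coefficients. It uses inner products of nearly independent estimates (compare Chen and Qin, 2010), thresholding of coordinates (compare Cho and Fryzlewicz, 2015), and pairwise tests in the spirit of Birg\'e (1983). Its tuning constants are $K_1$, $K_2$ and $c_1$.

For an interval $W$ with sample mean $\bar X_W$, and for $k\in\mathbb Z$, put
$$\hat\kappa(W,k)=\frac1{|W|}\sum_{t\in W}(X_t-\bar X_W)X_{t+k},$$
and let $\hat{\bm\kappa}(W)=(\bar X_W,\hat\kappa(W,0),\hat\kappa(W,-1),\dots,\hat\kappa(W,-P))$. Let $b$ be the largest power of two not exceeding $\epsilon n/32$. For large $n$ we have $P\leq b/2$. Given a center $x$, define for $1\leq i\leq10$
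$$L_i=(x-2ib,\,x-(2i-1)b],\quad R_i=(x+(2i-1)b,\,x+2ib],\quad\hat{\bm\Delta}_i=\hat{\bm\kappa}(R_i)-\hat{\bm\kappa}(L_i).$$

\subsection{Detection}
Flag each multiple $x$ of $b$ in $[5b,n-5b]$ for which $\langle\hat{\bm\Delta}_1,\hat{\bm\Delta}_2\rangle>K_1\sqrt P/n$. Put consecutive flagged points in the same group if they are at most $10b$ apart. Let $\hat m$ be the number of groups. The next two steps compute $\hat\tau_j$, with $x$ the first point of the $j$-th group. If they would need data outside the sample, set $\hat\tau_j=x$.

\subsection{Screening of lags}
Let $T=\langle\hat{\bm\Delta}_6,\hat{\bm\Delta}_7\rangle$. If $T\leq K_2/\sqrt n$, put $\mathcal S=\{0,\dots,P\}$. Otherwise put $\mathcal S=\{0\leq k\leq P:|\hat\Delta_{8,k}|>c_1T\}$, where $\hat\Delta_{8,k}$ is the coordinate of $\hat{\bm\Delta}_8$ for lag $k$.

\subsection{Tournament}
Let $\tau$ be the change-point near $x$, and let $\bm\kappa^-$ and $\bm\kappa^+$ belong to the pieces before and after it. To compare two cells $I=[u,u+r)$ and $I'=[u',u'+r)$ with $u'\geq u+4r$, put $W=(u+r,u+2r]$ and $W'=(u'-r,u']$. Define three vectors by the columns of the following table.
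\begin{center}
\begin{tabular}{llcc}
\toprule
$\bm F$&lags&$\bm\Lambda$ (if $\tau\in I$)&$\bm\Lambda'$ (if $\tau\in I'$)\\
\midrule
$\bar X_W$&&$\mu^+$&$\mu^-$\\
$\hat\kappa(W,k)$&$k\in\mathcal S,\ k\leq2r$&$\kappa_k^+$&$\kappa_k^-$\\
$\hat\kappa(W,-k)$&$k\in\mathcal S,\ k>2r$&$0$&$\kappa_k^-$\\
$\hat\kappa(W',k)$&$k\in\mathcal S,\ k>2r$&$\kappa_k^+$&$0$\\
\bottomrule
\end{tabular}
\end{center}
The zeros correspond to pairs of observations on opposite sides of $\tau$. The last two rows let long lags contribute to an error much smaller than $P$. Let $\bm\Lambda_i,\bm\Lambda_i'$ result from replacing $(\bm\kappa^-,\bm\kappa^+)$ by $(\hat{\bm\kappa}(L_i),\hat{\bm\kappa}(R_i))$. The cell $I$ wins if
\begin{equation}\label{test}
\big\langle\bm\Lambda_9-\bm\Lambda_9',\ \bm F-\tfrac12(\bm\Lambda_{10}+\bm\Lambda_{10}')\big\rangle>0,
\end{equation}
and otherwise $I'$ wins.

Start with the eight cells of length $r=2b$ that partition $[x-8b,x+8b)$. In each round, compare all pairs whose left ends differ by at least $4r$, and discard every cell that loses. Split the survivors into halves and repeat. Stop when $r=1$ or when no cell survives. Let $\hat\tau_j$ be the first point of the cells that entered the last round. The survivors of a round lie in an interval of length $4r$, so the cells entering any round span at most eight cell lengths.

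\section{Conclusion and discussion}
Under the assumptions of Section 3 and for $P\leq c_0n/\log n$, the smallest squared change that can be located to within $h$ has order $\varphi(h)$. MDL does not attain this limit. It pays $\frac12\log n$ for every lag up to the largest one used, so it can miss changes that are large enough to be located accurately.

The constants are not sharp, and we have not calibrated the algorithm numerically. The guarantees hold in probability, and the lower bound uses Poisson thinning. We leave open the same lower bound for binomial thinning alone, orders proportional to $n$, and models in which the recursion runs across the change-points.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Write $Y_t=X_t-\E X_t$, and assume that $n$ is large and $P\leq n/\log n$. Positive constants $c,C$ may change from line to line. They depend only on $\rho,M,\epsilon$, and also on $\bar\gamma$ in the proof of Theorem \ref{mdlfail}. In Lemmas \ref{l3}--\ref{l5} and the proof of Theorem \ref{lower} they are absolute, since $Q_{\bm\alpha}$ satisfies the assumptions with $\rho=1/2$ and $M=15$.

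The first lemma shows that four moments give Gaussian tails for all sample autocovariances on one common event.

\begin{lemma}\label{l1}
Under the assumptions of Section 3, the following hold.

{\rm(a)} $\E Y_t^4\leq C$, $\Var(v\T Y)\leq C\|v\|^2$ and $\Var(Y\T AY)\leq C\|A\|_F^2$, for all finitely supported vectors $v$ and matrices $A$.

{\rm(b)} For each $K\geq1$ there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\leq C/K$ such that
$$\Pr\big(|Y\T AY-\E Y\T AY|>x\sqrt n,\ \mathcal E\big)\leq Ce^{-cx^2/K}$$
for all $x>0$ and all $A$ indexed by $(-P,n]$ with absolute row and column sums at most one.

{\rm(c)} If $J_1,\dots,J_q\subset[1,n]$ are at mutual distances at least $g$, then the joint law of the vectors $(X_t)_{t\in J_i}$ is within total variation $Cqn\rho^{g/P}$ of the product of their laws.
\end{lemma}

\pf{Lemma \ref{l1}}
Let $T_g$ count one individual and its descendants up to generation $g$. Then $T_{g+1}$ is one plus a sum of $\sum_kB_k$ independent copies of $T_g$. Expanding the power gives, for $q\leq4$,
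$$\E T_{g+1}^q\leq\rho\,\E T_g^q+C(\E T_g^{q-1})^q.$$
Induction on $q$ yields $\sup_g\E T_g^4\leq C$. Since $\E Z^4\leq M$, the size of a family has fourth moment at most $C$.

Let $i$ index the families of all pieces. Let $N_i$ be the birth counts of family $i$, restricted to the times at which its piece is in force, and put $U_i=N_i-\E N_i$. Then $Y=\sum_iU_i$ with independent terms. Primes denote independent copies. The vector $V_i=N_i+N_i'+\E N_i$ dominates both $|U_i|$ and $|U_i-U_i'|$. Without the restriction, shift invariance shows that summing $\E(\|V_i\|_1^{q-1}V_{i,t})$ over the families of one piece gives $\E\|V_i\|_1^q$. Thus, for every $t$,
\begin{equation}\label{mt}
\sum_i\E\big(\|V_i\|_1^{q-1}V_{i,t}\big)\leq C,\qquad q=2,4.
\end{equation}
We may assume that $A$ is symmetric.

(a) The covariance matrix $\Sigma$ of $Y$ has bounded absolute row sums by Remark \ref{r2}. So $\|\Sigma\|\leq C$, which bounds $\Var(v\T Y)$. The terms $U_i\T AU_l$ for different unordered pairs $\{i,l\}$ are uncorrelated. Hence
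$$\Var(Y\T AY)\leq2\,{\rm tr}(A\Sigma A\Sigma)+\sum_i\E(U_i\T AU_i)^2.$$
The trace is at most $C\|A\|_F^2$. By Cauchy--Schwarz, $(U_i\T AU_i)^2\leq\|U_i\|_1^3\sum_t|U_{i,t}|\sum_uA_{tu}^2$, so (\ref{mt}) bounds the sum by $C\|A\|_F^2$. Taking $A$ with a single diagonal entry gives $\E Y_t^4\leq C$.

(b) Put $F=Y\T AY$, $D_i=U_i-U_i'$ and $Y^+=Y+Y'$. By polarization, $F-F'=\sum_iD_i\T AY^+$. Exchanging $U_i$ and $U_i'$ preserves the joint law and $Y^+$, and changes the sign of $D_i$. So we may attach independent random signs to the terms of this sum. Let $w_t=\sum_i\|D_i\|_1|D_{i,t}|$. Since $A$ is a contraction of $\ell_4$,
$$\sum_i(D_i\T AY^+)^2\leq\sum_tw_t(AY^+)_t^2\leq\sum_{-P<t\leq n}\big[w_t^2+(Y_t^+)^4\big]=:\Omega.$$
The variable $\Omega$ depends neither on $A$ nor on the signs. By (a), (\ref{mt}) and independence of the terms of $w_t$, we have $\E\Omega\leq Cn$. Hoeffding's inequality gives
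$$\Pr(|F-F'|>x\sqrt n/2,\ \Omega\leq Kn)\leq2e^{-x^2/(8K)}.$$
Let $\mathcal E=\{\Pr(\Omega\leq Kn\mid(U_i)_i)\geq1/2\}$, so that $\Pr(\mathcal E^c)\leq C/K$. Since $\|A\|_F^2\leq2n$, part (a) gives $\Pr(|F'-\E F|>x\sqrt n/2)\leq1/4$ for $x\geq C$. For such $x$, the last displayed probability is therefore at least $\frac14\Pr(|F-\E F|>x\sqrt n,\mathcal E)$. For $x<C$ the claim is trivial.

(c) The variables $\sum_{u>t-g}N_{u,t}$, formed in the piece in force at time $t$, are independent across the sets $J_i$. By (\ref{tail}), they equal $X_t$ for all $t\in[1,n]$ except with probability $Cn\rho^{g/P}$.\eop

\begin{lemma}\label{l2}
Let $W$ be an interval of length $r$, and let $\mathcal K\subset\mathbb Z$ be finite. Suppose that each of $W$ and $W+k$, $k\in\mathcal K$, lies within a single segment. Let $\mu$ and $\kappa_k$ belong to the segment of $W$. Put $\kappa_k^*=\kappa_{|k|}$ if $W+k$ lies in that segment, and $\kappa_k^*=0$ otherwise. Then $\bm e=(\bar X_W-\mu,(\hat\kappa(W,k)-\kappa_k^*)_{k\in\mathcal K})$ satisfies $\E\langle v,\bm e\rangle^2\leq C\|v\|^2/r$ for every $v$.
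\end{lemma}

\pf{Lemma \ref{l2}}
The first coordinate is covered by Lemma \ref{l1}(a). The mean of $X_t$ is constant on each window, so $\hat\kappa(W,k)$ is unchanged when $X$ is replaced by $Y$. Thus $\sum_kv_k\hat\kappa(W,k)=r^{-1}Y\T\Pi AY$. Here $\Pi$ is the centering projection on $W$, and $A_{tu}=v_{u-t}$ for $t\in W$. Since $\|\Pi A\|_F^2\leq r\|v\|^2$, the variance is at most $C\|v\|^2/r$. The bias at lag $k$ is $-{\rm Cov}(\bar X_W,\bar X_{W+k})$. By Remark \ref{r2}, these numbers have absolute values at most $C/r$ and absolute sum at most $C$. Their squares therefore sum to at most $C/r$.\eop

The next three lemmas prepare the lower bound. Under a prior on $\bm\alpha$, moving the change-point by one step costs the information that the Bayes predictor has about one observation. We bound this information directly.

\begin{lemma}\label{l3}
Under $Q_{\bm\alpha}$, the following hold.

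{\rm(a)} $\E e^{f\T Y}\leq e^{C\|f\|^2}$ for all finitely supported $f$ with $\|f\|_\infty\leq c$.

{\rm(b)} The $P\times P$ matrix $\hat\Gamma=(\sum_{t=1}^nY_{t-k}Y_{t-l})_{k,l}$ satisfies $\Pr(\|\hat\Gamma\|>Cn)\leq n^{-4}$.
\end{lemma}

\pf{Lemma \ref{l3}}
(a) Let $N^{(u)}$ be the birth counts of the family of a single immigrant arriving at time $u$. Its size $T_u$ is the total progeny of a Poisson branching process with mean at most $1/2$, so $\E T_u^2e^{cT_u}\leq C$. The immigrant numbers are Poisson with mean $\gamma\leq1$. Hence, by Cauchy--Schwarz and shift invariance,
$$\log\E e^{f\T Y}=\gamma\sum_u\E\big[e^{f\T N^{(u)}}-1-f\T N^{(u)}\big]\leq\sum_u\E\Big[e^{cT_u}T_u\sum_tf_t^2N_t^{(u)}\Big]\leq C\|f\|^2.$$

(b) Cover $[1,n]$ by $q\leq1+\log n$ consecutive blocks of length $\ell=\lceil n/\log n\rceil\geq P$. Extend the $j$-th block by $\ell$ points to the left, and call the result $J_j$. Put $\Phi_j(\omega)=\sum_{t\in J_j}Y_te^{{\rm i}\omega(t-\min J_j)}$. Parseval's identity gives $\|\hat\Gamma\|\leq\sup_\omega\sum_j|\Phi_j(\omega)|^2$. By Bernstein's inequality for trigonometric polynomials, the square root of this supremum is at most $4\max{\rm Re}\sum_jz_j\Phi_j(\omega)$. In the maximum, $\omega$ runs over a grid of $C\ell$ points, and $z$ over a $\frac12$-net of the unit sphere of $\mathbb C^q$ with at most $25^q$ points. This makes at most $n^5$ linear forms $f\T Y$, each with $\|f\|_\infty\leq2$ and $\|f\|^2\leq4\ell$. Part (a), applied to $f\log n/\sqrt n$, gives $\Pr(f\T Y>K\sqrt n)\leq n^{C-K}$. A union bound with $K$ large finishes the proof.\eop

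\begin{lemma}\label{l4}
If $\zeta\geq-1/2$ is random and $\nu$ is the mixture $\E\,\Poi(1+\zeta)$, then the Kullback--Leibler divergence satisfies $\KL(\nu\,\|\,\Poi(1))\leq\min\{\E\zeta^2,\ 4(\E\zeta)^2+5\E\zeta^4\}$.
\end{lemma}

\pf{Lemma \ref{l4}}
The first bound follows from convexity and $\KL(\Poi(1+z)\|\Poi(1))\leq z^2$. It implies the second if $\E\zeta^4\geq1/2$. Otherwise $\mathcal A=\{|\zeta|\leq1\}$ has probability at least $1/2$. Let $\zeta_1,\zeta_2$ be independent with the law of $\zeta$ given $\mathcal A$. The $\chi^2$-divergence of the corresponding mixture from $\Poi(1)$ is $\E e^{\zeta_1\zeta_2}-1\leq(\E\zeta_1)^2+(\E\zeta_1^2)^2$. By convexity,
$$\KL(\nu\,\|\,\Poi(1))\leq\Pr(\mathcal A)\big[(\E\zeta_1)^2+\E\zeta_1^4\big]+\E\zeta^21_{\mathcal A^c}\leq2(\E\zeta1_{\mathcal A})^2+\E\zeta^4.$$
Finally, $(\E\zeta1_{\mathcal A})^2\leq2(\E\zeta)^2+2\E\zeta^21_{\mathcal A^c}\leq2(\E\zeta)^2+2\E\zeta^4$.\eop

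\begin{lemma}\label{l5}
Take $s$ disjoint groups of $G$ lags in $\{1,\dots,P\}$, and $a>0$ with $sa\leq1/2$. Independently in each group, give a uniformly chosen lag the coefficient $a$. Set all other coefficients to zero, so that $\delta^2:=\|\bm\alpha\|^2=sa^2$. Under the resulting mixture of the laws $Q_{\bm\alpha}$, let $\nu_\ell$ be the conditional law of $X_t$ given the previous $\ell$ observations. There is an absolute constant $C_1$ such that, for $0\leq\ell\leq2n$,
$$\E\,\KL(\nu_\ell\,\|\,\Poi(1))\leq C\big(\delta^2e^{C_1na^2}/G+\delta^4\big).$$
\end{lemma}

\pf{Lemma \ref{l5}}
\emph{Step 1: reduction to the posterior mean.} Lemma \ref{l3}(a), with coefficients $\pm c\bm\alpha/\delta$, gives $\E\zeta_t^4\leq C\delta^4$. By (\ref{pois}) and Lemma \ref{l4}, it remains to bound
$$\Psi=\E\big[\E(\zeta_t\mid X_{t-1},\dots,X_{t-\ell})^2\big].$$
The mixture is stationary, so $\Psi$ does not depend on $t$. Let $\hat{\bm\alpha}=\E(\bm\alpha\mid X_u,\,-2n<u\leq n)$. For $1\leq t\leq n$, Jensen's inequality gives $\Psi\leq\E(\sum_k\hat\alpha_kY_{t-k})^2$. Average over $t$ and apply Lemma \ref{l3}(b). On its exceptional event use $\|\hat{\bm\alpha}\|\leq\delta$, Cauchy--Schwarz, and $\E({\rm tr}\,\hat\Gamma)^2\leq Cn^2P^2$. This yields
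\begin{equation}\label{psi}
\Psi\leq n^{-1}\E\big(\hat{\bm\alpha}\T\hat\Gamma\hat{\bm\alpha}\big)\leq C\,\E\|\hat{\bm\alpha}\|^2+C\delta^2/n.
\end{equation}
On a given group, $\hat{\bm\alpha}=a\bm\pi$, where $\bm\pi$ is the posterior law of the chosen lag $J$. Since $G\leq n$, it suffices to prove that $\E\|\bm\pi\|^2\leq e^{C_1na^2}/G+C/n$.

\emph{Step 2: removing the infinite past.} Let $\tilde X_t=\sum_{u>-5n}N_{u,t}\leq X_t$. This process follows the Poisson recursion started from zeros. By (\ref{tail}), it equals $X$ on $(-2n,n]$ except with probability $6n\,2^{-3n/P}\leq6/n$. Let $\tilde{\bm\pi}$ be the posterior law of $J$ given $(\tilde X_t)_{-5n<t\leq n}$ and the lags chosen in all other groups. The Bayes risk for estimating the indicator vector of $J$ under squared loss is $1-\E\|\bm\pi\|^2$ in the original experiment, and $1-\E\|\tilde{\bm\pi}\|^2$ in the new one. The loss is at most $2$ on the simplex. Applying the original Bayes rule to $\tilde X$ therefore gives $\E\|\bm\pi\|^2\leq\E\|\tilde{\bm\pi}\|^2+12/n$.

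\emph{Step 3: one group.} Fix the other groups. When $J=k$, let $f_k$ be the probability mass function of $(\tilde X_t)_{-5n<t\leq n}$, let $\E_k$ be the expectation, and let $\xi_{t,k}\geq1/2$ be the conditional mean of $\tilde X_t$. The event $\mathcal A=\{\sum_{-5n<t\leq n}\tilde X_t^2\leq Cn\}$ fails with probability at most $C/n$ under each $f_k$. This follows from $\tilde X\leq X$, Lemma \ref{l1}(a) and Chebyshev's inequality. Direct calculation gives
$$\frac{f_k^2}{f_l}=\prod_t\Poi\big(\tilde X_t;\ \xi_{t,k}^2/\xi_{t,l}\big)\cdot\exp\sum_t\frac{(\xi_{t,k}-\xi_{t,l})^2}{\xi_{t,l}}.$$
The product is itself a probability mass function. Also $\xi_{t,k}-\xi_{t,l}=a(\tilde X_{t-k}-\tilde X_{t-l})$, so the exponent is at most $C_1na^2$ on $\mathcal A$. Hence $\E_k(1_{\mathcal A}f_k/f_l)\leq e^{C_1na^2}$. The inequality between harmonic and arithmetic means gives $\tilde\pi_k=f_k/\sum_lf_l\leq G^{-2}\sum_lf_k/f_l$. Therefore
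$$\E\|\tilde{\bm\pi}\|^2=\E\tilde\pi_J=G^{-1}\sum_k\E_k\tilde\pi_k\leq e^{C_1na^2}/G+C/n,$$
as required.\eop

\pf{Theorem \ref{lower}}
Let $1\leq h\leq n$, and let $\beta\in(0,1/2)$ be a small absolute constant. We construct a prior under which $\|\bm\alpha\|^2\geq c(\beta)\varphi(h)$ and
\begin{equation}\label{small}
h\,\E\,\KL(\nu_\ell\,\|\,\Poi(1))\leq C\beta^2,\qquad0\leq\ell\leq2n,
\end{equation}
where $C$ does not depend on $\beta$. Put $x=P/h$ and $L=\log(1+x)$. Let $B\geq1$ be large, depending on $\beta$.

If $h^2L\leq Bn$, then $\varphi(h)\leq(1+\sqrt B)/h$. Take $\bm\alpha=(\beta/\sqrt h,0,\dots,0)$. The first bound of Lemma \ref{l4} gives (\ref{small}).

If $h^2L>Bn$, then $\varphi(h)\leq2\sqrt{L/n}$. Use the prior of Lemma \ref{l5} with
$$a^2=\frac{\log(2+x)}{C_1n},\qquad w^2=\frac{\beta^2x}{2+x},\qquad s=\lfloor w/a\rfloor,\qquad G=\lfloor P/s\rfloor.$$
We check that $1\leq s\leq P$. We have
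$$(w/a)^2=\frac{\beta^2C_1nx}{(2+x)\log(2+x)}.$$
Since $n<h^2x/B$, this is at most $\beta^2C_1P^2/B\leq P^2$. If $x\leq1$, it is at least one because $nx\geq nL>Bn^2/h^2\geq B$. If $x>1$, it is at least $\beta^2C_1n/(3\log(2+n))\geq1$.

It follows that $w/2\leq sa\leq w\leq1/2$ and $G\geq P/(2s)$. Since $x\log(2+x)/(2+x)\asymp L$ for $x>0$, we obtain $sa^2\asymp wa\asymp\beta\sqrt{L/n}$, which is the required size. Moreover,
$$\frac{h\,sa^2e^{C_1na^2}}G\leq\frac{2hw^2(2+x)}P=2\beta^2,\qquad h(sa^2)^2\leq\frac{C\beta^2hL}n\leq\frac{C\beta^2P}n.$$
Lemma \ref{l5} now gives (\ref{small}).

Let $\mathbb P_\tau$ be the law of the data when $\bm\alpha$ is drawn from this prior and the model changes from $Q_{\bm\alpha}$ to $Q_{\bm0}$ at time $\tau$. For (i), take $\tau=\lfloor n/2\rfloor$ and $\tau'=\tau+2h+1\leq3n/4$. Both laws are mixtures over $\mathcal M_1(\delta)$. They have the same one-step conditional laws outside $(\tau,\tau']$. By the chain rule and (\ref{small}), $\KL(\mathbb P_{\tau'}\|\mathbb P_\tau)\leq3C\beta^2$. For small $\beta$, Pinsker's inequality bounds their total variation distance by $1/3$. No estimate is within $h$ of both $\tau$ and $\tau'$. So the two error probabilities sum to at least $2/3$, which proves (i).

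For (ii), take $h=n$, so that $\varphi(n)\geq\sqrt{P/2}/n$. The divergence of $\mathbb P_\tau$ from the model $Q_{\bm0}$ without change is a sum of $\tau+P\leq2n$ terms covered by (\ref{small}). The same argument applies.\eop

\pf{Theorem \ref{upper}}
Choose $c_0$ so that $\rho^{b/(2P)}\leq n^{-2}$. For fixed $x$, the data used for different pairs $(L_i,R_i)$ are at least $b/2$ apart. For $i\geq6$ they are also at least $b/2$ from $[x-9b,x+9b]$, which contains the data used in every $\bm F$. By Lemma \ref{l1}(c), we may treat these separated sets of data as independent, at a cost $O(1/n)$ in probability. There are at most $64/\epsilon$ centers. So it suffices to show that, for a fixed center, each failure probability below can be made arbitrarily small. We choose $c_1$ first, then $K_1$, $K_2$ and the constant $K$ of Lemma \ref{l1}(b), and finally $C_*$.

We use the following bound twice. Let $\bm e_1,\bm e_2$ be independent vectors in $\mathbb R^q$ with $\E\langle v,\bm e_i\rangle^2\leq\sigma_i^2\|v\|^2$ for all $v$. For fixed $\bm D$ and $|\lambda|\leq1$, expanding the inner product gives
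\begin{equation}\label{ip}
\E\big(\langle\bm D+\bm e_1,\lambda\bm D+\bm e_2\rangle-\lambda\|\bm D\|^2\big)^2\leq3(\sigma_1^2+\sigma_2^2)\|\bm D\|^2+3q\sigma_1^2\sigma_2^2.
\end{equation}
For the change-point $\tau=\tau_j$, put $\bm\Delta=\bm\kappa^+-\bm\kappa^-$ and $d=\|\bm\Delta\|$. Remark \ref{r2} and (\ref{yw}) give $\|\bm\Delta\|_1\leq C$ and $d\geq c\delta_j$.

\emph{Step 1: detection.} Suppose that no change-point is within $5b$ of $x$. Lemma \ref{l2} and (\ref{ip}) give $\E\langle\hat{\bm\Delta}_1,\hat{\bm\Delta}_2\rangle^2\leq CP/n^2$. So $x$ is flagged with probability at most $C/K_1^2$. If instead $|x-\tau|\leq b/2$, the same bounds give
\begin{equation}\label{Test}
\Pr\big(|\langle\hat{\bm\Delta}_1,\hat{\bm\Delta}_2\rangle-d^2|>d^2/2\big)\leq C\Big(\frac1{nd^2}+\frac P{n^2d^4}\Big)\leq\frac C{C_*}.
\end{equation}
For large $C_*$ we have $d^2/2>K_1\sqrt P/n$, so $x$ is flagged outside this event. The change-points are at least $32b$ apart. Hence, outside these events, $\hat m=m$ and the $j$-th group lies within $5b$ of $\tau_j$.

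Now fix a center $x$ with $|x-\tau|\leq5b$. For $6\leq i\leq10$, the data for $L_i$ and $R_i$ lie in the segments just before and just after $\tau$. As in (\ref{Test}), we may assume $d^2/2\leq T\leq2d^2$. We condition on $T$ and put $y=nd^4$.

\emph{Step 2: screening.} Suppose that $T>K_2/\sqrt n$. Then $y>K_2^2/4\geq1$. Write $z=c_1T$ and $e_k=\hat\Delta_{8,k}-\Delta_k$. If $k\notin\mathcal S$ and $|\Delta_k|>2z$, then $|\Delta_k|\leq2|e_k|$. Therefore
$$\sum_{k\notin\mathcal S}\Delta_k^2\leq2z\|\bm\Delta\|_1+4\sum_{|\Delta_k|>2z}e_k^2.$$
The first term is at most $d^2/4$ for small $c_1$. The last sum has at most $C/z$ terms, so by Lemma \ref{l2} its mean is at most $C/(nz)\leq Cd^2/(c_1y)$. Thus, except with probability $C/(c_1K_2^2)$,
\begin{equation}\label{keep}
\sum_{k\notin\mathcal S}\Delta_k^2\leq d^2/2.
\end{equation}

Next, each $k\in\mathcal S$ has $|\Delta_k|>z/2$ or $|e_k|>z/2$. At most $C/z$ lags are of the first kind. The variable $\hat\Delta_{8,k}$ is a quadratic form in $Y$ whose matrix has absolute row and column sums at most $4/b$. Also $|\E e_k|\leq C/\sqrt n\leq z/4$ for large $K_2$. By Lemma \ref{l1}(b), the expected number of lags of the second kind on $\mathcal E$ is at most $CPe^{-cnz^2/K}$. Take $K$ large and apply Markov's inequality. With probability as close to one as required,
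\begin{equation}\label{size}
1+2|\mathcal S|\leq C'\big(d^{-2}+Pe^{-c'y}\big),
\end{equation}
where $c',C'$ may depend on $\eta$ but not on $C_*$.

\emph{Step 3: the effective dimension.} Let $h$ be the smallest number in $[1,n]$ with $\delta_j^2\geq C_*\varphi(h)$. If there is none, nothing remains to be proved for this $j$. With $B=cC_*$ we have
$$hd^2\geq B,\qquad y\geq B^2\log(1+P/h).$$
Since $d\leq C$, we get $h\geq8$ for large $C_*$. The dimension of $\bm F$ is at most $q=1+2|\mathcal S|$. We claim that $q/(hy)$ is small when $C_*$ is large.

If $T\leq K_2/\sqrt n$, then (\ref{keep}) is trivial, $q\leq5P$ and $y\leq4K_2^2$. For large $B$ this forces $P\leq h$. Hence $y\geq B^2P/(2h)$ and $q/(hy)\leq10/B^2$.

If $T>K_2/\sqrt n$, take $B$ with $c'B^2\geq1$. Then (\ref{size}), $y\geq1$ and the inequality $(1+v)\log(1+v)\geq v$ give
$$\frac q{hy}\leq\frac{C'}B+\frac{C'P/h}{B^2(1+P/h)\log(1+P/h)}\leq\frac{C'}B+\frac{C'}{B^2}.$$

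\emph{Step 4: the tournament.} Condition also on $\mathcal S$, and consider a comparison of $I$ and $I'$.
\begin{itemize}
\item If $\tau\in I$, then $W+k$ and $W'+k$ lie after $\tau$ for all $k\geq0$, and $W-k$ lies before $\tau$ for $k>2r$.
\item If $\tau\in I'$, then $W'$ and all $W+k$ with $k\leq2r$ lie in $(-\infty,\tau]$, and $W'+k$ lies after $\tau$ for $k>2r$.
\end{itemize}
So Lemma \ref{l2} applies to $\bm F$, with target $\bm\Lambda$ in the first case and $\bm\Lambda'$ in the second. Let $\bm D=\bm\Lambda-\bm\Lambda'$. Autocovariances are nonnegative, so $(\kappa_k^-)^2+(\kappa_k^+)^2\geq\Delta_k^2$, and (\ref{keep}) gives $\|\bm D\|^2\geq d^2/2$. The statistic (\ref{test}) has the form in (\ref{ip}), with $\sigma_1^2=C/n$, $\sigma_2^2=C/r$, and $\lambda=1/2$ or $\lambda=-1/2$ in the two cases. By Chebyshev's inequality, the cell containing $\tau$ loses with probability at most $Cr^{-1}(d^{-2}+q/y)$.

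At each length $r$, the cell containing $\tau$ is deterministic. It has at most eight possible opponents, whose left ends are at distance $4r$, $5r$, $6r$ or $7r$ from its own. Summing over dyadic $r\geq h/8$, it wins all these comparisons except with probability
$$C\Big(\frac1{hd^2}+\frac q{hy}\Big),$$
which is small by Step 3. In that case the cell containing $\tau$ enters a round with $r\leq h/8$. The cells of that round span at most $8r\leq h$ points and contain $\hat\tau_j$. Hence $|\hat\tau_j-\tau|\leq h$.\eop

\pf{Theorem \ref{mdlfail}}
For an interval $I$ and a parameter $\bm\theta$ of order $p$, let
$$H(I,\bm\theta)=\sum_{t\in I}\big[X_t\log\xi_t(\bm\theta)-\xi_t(\bm\theta)+1\big].$$
We show that, with probability tending to one,
\begin{equation}\label{gain}
H(I,\bm\theta)\leq\tfrac14(p+1)\log n\quad\text{for all admissible }I,p,\bm\theta.
\end{equation}
This suffices. The fit with $m=0$, $p_1=1$ and $\xi_t\equiv1$ has value $n+2\log n$. Under (\ref{gain}), any fit with $m\geq1$ exceeds that value by at least $\sum_j(p_j+1)[\frac12\log(\epsilon n)-\frac14\log n]>0$.

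\emph{Step 1: preliminaries.} Note that $\delta$ is as small as we wish when the constant in the theorem is small. The subsequences of $X$ along different residue classes modulo $P$ are independent. We have $\E X_t=1$ and $\Var X_t\leq2$. The conditional mean of $X_t$ given the past is $1+a_tY_{t-P}$, where $a_t\in\{0,\delta\}$. Put $g_t=1\{X_t\geq1\}-\Pr(X_t\geq1)$. By Jensen's inequality, $\E g_tY_t=\Pr(X_t=0)\geq e^{-1}>1/3$.

Let $f_t$ be a product of at most three factors of the form $X_{t-k}$, $Y_{t-k}$ or $g_{t-k}$, with fixed lags in $[0,P]$. Then
\begin{equation}\label{max}
\Big\|\max_{I\subset[1,n]}\Big|\sum_{t\in I}(f_t-\E f_t)\Big|\Big\|_{L^4}\leq C\sqrt n,
\end{equation}
where the maximum is over intervals. To prove this we use the projection argument of Wu (2007). Let $\mathcal F_u$ be generated by the families of both pieces founded up to time $u$. Resampling those founded at time $u$ can change $X_t$ only if $t=u+iP$ with $i\geq0$, and does so with probability at most $2^{1-i}$. All moments of $X_t$ are bounded by Lemma \ref{l3}(a). By H\"older's inequality, the variables $D_{t,l}=\E(f_t|\mathcal F_{t-l})-\E(f_t|\mathcal F_{t-l-1})$ therefore satisfy
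$$\sum_{l\geq0}\sup_t\|D_{t,l}\|_{L^4}\leq C\sum_{i\geq0}2^{-i/8}\leq C.$$
For each $l$ they are martingale differences in $t$, and $f_t-\E f_t=\sum_lD_{t,l}$. The inequalities of Doob and Burkholder give (\ref{max}).

Put $\bm y_t=(1,Y_{t-1},\dots,Y_{t-p})\T$ and $\bm g_t=(1,g_{t-1},\dots,g_{t-p})\T$, with coordinates indexed by $0,\dots,p$. Then $\xi_t=1+\bm\vartheta\T\bm y_t$, where $\bm\vartheta=(\gamma+\sum_k\alpha_k-1,\alpha_1,\dots,\alpha_p)\T$ and $\|\bm\vartheta\|_1\leq\bar\gamma+1$. For $z>-1$ and $|w|\leq1/2$ we have $\log(1+z)-(1-w)z\leq-\log(1-w)-w\leq w^2$. So, for any numbers $|w_t|\leq1/2$,
\begin{equation}\label{dual}
H(I,\bm\theta)\leq\bm\vartheta\T\bm S-\sum_{t\in I}X_tw_t\,\bm\vartheta\T\bm y_t+\sum_{t\in I}X_tw_t^2,\qquad\bm S=\sum_{t\in I}Y_t\bm y_t.
\end{equation}
Here $\E S_k=0$ for $k<P$, and $0\leq\E S_P\leq2\delta|I|$. Let $p_*=\sqrt n/(\log n)^{1/4}$.

\emph{Step 2: orders $p\leq p_*$.} Take $w_t=\lambda\bm\vartheta\T\bm g_t$ with $\lambda=1/(6\bar\gamma+6)$. Then (\ref{dual}) reads
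$$H\leq\bm\vartheta\T\bm S-\lambda\bm\vartheta\T\bm J\bm\vartheta,\qquad\bm J=\sum_{t\in I}X_t\bm g_t(\bm y_t-\lambda\bm g_t)\T.$$
By independence of the residue classes, $\E\bm g_t(\bm y_t-\lambda\bm g_t)\T$ is diagonal, with entries at least $1/6$. Inserting the factor $X_t$ changes only entries with both indices in $\{0,P\}$, each by at most $C\delta$. Hence $\bm\vartheta\T(\E\bm J)\bm\vartheta\geq\epsilon n\|\bm\vartheta\|^2/7$. By (\ref{max}), $\|\bm J-\E\bm J\|_F=O_p(p_*\sqrt n)=o_p(n)$, uniformly in $I$ and $p\leq p_*$. Maximizing the quadratic in $\bm\vartheta$ gives, with probability tending to one,
$$H\leq\frac{C\|\bm S\|^2}n\leq C\sum_{k=0}^pV_k+Cn\delta^21\{p=P\},\qquad V_k=\max_I\frac{(S_k-\E S_k)^2}n.$$
By (\ref{max}), $\E V_k^2\leq C$. So for fixed $\beta>0$, the sum of the $V_k$ with $k<2^i$ exceeds $\beta2^i\log n$ with probability at most $C/(\beta\log n)^2$. A union bound over $O(\log n)$ values of $i$ gives, uniformly in $I$, $p$ and $\bm\theta$,
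\begin{equation}\label{final}
H(I,\bm\theta)\leq o_p(1)\,(p+1)\log n+Cn\delta^21\{p=P\}.
\end{equation}

\emph{Step 3: orders $p>p_*$.} Use Lemma \ref{l1}(b) with a union bound for $k\geq1$, and (\ref{max}) for $k=0$. They give
$$\max_{I,k}|S_k-\E S_k|=O_p(\sqrt{n\log n})=o_p(p_*\log n).$$
Since $\|\bm\vartheta\|_1$ is bounded, the choice $w_t=0$ proves (\ref{final}) for $p<P$.

For $p=P$, take $w_t=12\delta g_{t-P}$ and put $\bm S'=\sum_{t\in I}X_tw_t\bm y_t$. Then
$$\E S_P'\geq12\delta|I|(\tfrac13-C\delta)\geq\E S_P,\qquad|\E S_0'|\leq Cn\delta^2,\qquad\E S_k'=0\quad(0<k<P).$$
Since $\vartheta_P\geq0$, it follows that $\bm\vartheta\T\E(\bm S-\bm S')\leq Cn\delta^2$. By (\ref{max}), $\max_{I,k}|S_k'-\E S_k'|=O_p(\delta\sqrt{nP})=o_p(P\log n)$. Finally, $\sum_{t=1}^nX_tw_t^2\leq Cn\delta^2$ with probability tending to one. So (\ref{dual}) gives (\ref{final}) in this case too.

As $n\delta^2$ is a sufficiently small multiple of $P\log n$, (\ref{final}) implies (\ref{gain}).\eop

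\end{document}
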